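# Stale Perturbations are Global Perturbations: Under Sparse Participation, FedLESAM Descends the Trace of the Global Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

FedLESAM (Fan et al., 2024) perturbs each client along the difference between the model it stored when last active and the current model. The aim is to imitate the global gradient and thereby reduce global sharpness. We determine what the algorithm does near a manifold of minimizers when participation is sparse. The stored models repel the current one and spread uniformly over a sphere in the normal space. The resulting perturbations are isotropic and *negatively* correlated with the global gradient. Nevertheless, they flatten the global loss: FedLESAM follows the Riemannian gradient flow of the trace of the global Hessian, at an explicit speed that depends only on the codimension. The limit requires no eigengap and is independent of the data partition and of the shape of the gradient noise. In contrast, FedSAM and FedLESAM without staleness follow flows that depend on the noise, and both can increase the trace and the top eigenvalue together. The proof establishes a small-noise limit for a non-reversible self-repelling process with a singular kernel.

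**Table 1.** Motion along the minimizers of the global loss $F$. The federated rows refer to the regime of Sec. 4.

| Algorithm | Perturbation direction | What it descends | Determined by $F$ | Source |
|---|---|---|---|---|
| Full-batch SAM | global gradient | $\lambda_{\max}(\nabla^2F)$ | yes | Wen et al. (2023) |
| FedSAM | local gradient | mean stochastic gradient norm | no | Theorem 3(a) |
| FedLESAM without staleness | $w^{t-1}-w^t$ | curvature along the noise | no | Theorem 3(b) |
| FedLESAM | $w_i^{\rm old}-w^t$ | $\operatorname{tr}\nabla^2F$ | yes | Theorem 1 |

## 1 Introduction

Sharpness-aware minimization (SAM) evaluates gradients at perturbed weights in order to find flat minima (Foret et al., 2021). Its direct federated version, FedSAM, computes the perturbation from client data (Qu et al., 2022; Caldarola et al., 2022). Fan et al. (2024) argued that this flattens the wrong objective when clients differ. Their alternative, FedLESAM, builds the perturbation from two global models that the client has already received, so it needs no additional gradient or message.

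Whether FedLESAM reduces global sharpness was left to experiments. Fan et al. bound the gradient norm and, for one local step, the error of the estimated direction. Both bounds assume full participation, and neither distinguishes a flat minimizer from a sharp one. Later work refines the estimate or measures disagreement between clients (Liu et al., 2026; Xiao et al., 2026; Sun and Tao, 2026). To our knowledge, none of it identifies the minimizers that FedLESAM prefers. The centralized theory (Wen et al., 2023; Bartlett et al., 2023) does not apply, because FedLESAM carries one stored model per client.

We answer the question for a large population of clients, a few of which are active in each round. There are three contributions.

- We show that FedLESAM is a self-repelling process (Sec. 3), and prove that it descends the trace of the global Hessian, with heterogeneous clients, stochastic gradients and local steps (Theorem 1).
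- We find the limiting law of its perturbations. They estimate the global gradient worse than a random direction does (Theorem 2).
- We show that staleness is responsible for the global bias. Removing it, or using local perturbations, can reverse the direction of motion (Theorem 3 and Sec. 5).

## 2 Preliminaries

This section fixes notation and recalls the algorithm. Appendix A discusses related work.

### 2.1 Basic Notations

- $i,k,t$: indices of the client, the local step and the round.
- $N,K,E$: numbers of clients, active clients per round and local steps.
- $\eta_{\rm l},\eta_{\rm g},\rho$: local rate, global rate and perturbation radius. We put $\eta=\eta_{\rm g}\eta_{\rm l}E$.
- $\mathcal L(w;\xi)$: loss of $w\in\mathbb R^d$ on a mini-batch $\xi$. Client $i$ draws $\xi\sim P_i$, and $P=\frac1N\sum_iP_i$.
- $F_i=\mathbb E_{\xi\sim P_i}\mathcal L(\cdot\,;\xi)$ and $F=\frac1N\sum_iF_i$: client and global losses.
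- $\Gamma$: a manifold of minimizers of $F$, of codimension $m$, with Riemannian gradient $\nabla_\Gamma$.
- $\Phi(w)$: the limit of the gradient flow of $F$ from $w$. The basin $U$ is the set of $w$ with $\Phi(w)\in\Gamma$.

### 2.2 Federated Learning via FedLESAM

Client $i$ stores a model $z_i^t$, written $w_i^{\rm old}$ by Fan et al. The initial values are arbitrary. Its perturbation direction is
$$u_i^t=\frac{z_i^t-w^t}{\|z_i^t-w^t\|},$$
with $0/0=0$. In round $t$, a set $\mathcal S_t$ of $K$ clients is drawn uniformly and independently of the past. Each active client starts from $w^t_{i,0}=w^t$ and uses fresh mini-batches:
$$w^t_{i,k+1}=w^t_{i,k}-\eta_{\rm l}\nabla\mathcal L(w^t_{i,k}+\rho u_i^t;\xi^t_{i,k}),\qquad w^{t+1}=w^t-\frac{\eta_{\rm g}}K\sum_{i\in\mathcal S_t}(w^t-w^t_{i,E}).$$
Active clients set $z_i^{t+1}=w^t$, and the others keep their stored models.

## 3 Rethink Stale Perturbations

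This section is informal and is not used in the proofs.

### 3.1 Stored Models Repel

Near $v\in\Gamma$, let $H=\nabla^2F(v)$ and $x=(w-v)/\rho$. Let $\mu$ be the empirical law of the rescaled stored models $(z_i-v)/\rho$. A normalized difference is the gradient of a distance, so the mean update of $x$ is approximately
$$-\eta H\Big(x+\frac1N\sum_iu_i\Big)=-\eta H\nabla V_\mu(x),\qquad V_\mu(x)=\frac12\|x\|^2-\int\|x-y\|\,\mu(dy).\tag{1}$$
The model is pulled toward $\Gamma$ and pushed away from its own past. The Hessian acts only as a preconditioner, and the potential does not contain it. This suggests that a long memory $\mu$ becomes rotation invariant in the normal space.

### 3.2 Motivation for the Analysis

There are three obstacles. The potential is nonconvex, and there are anisotropic equilibria, such as spheres in proper subspaces. Its Hessian is singular at every stored model. Finally, the noise is unrelated to $H$, so the frozen dynamics has no explicit Gibbs measure.

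We first show that the process spends almost all its time near points satisfying the second-order optimality conditions for $V_\mu$. The singularities are handled by finding, around the current point, a range of distances at which stored models contribute little. We then show that the second-order conditions alone determine $\mu$.

## 4 Theoretical Analysis

### 4.1 Basic Assumptions

We fix $F,K,E,\eta_{\rm g}$ and let $\rho\to0$. The sample loss and the client distributions may change with $N$, provided that the constants below are uniform.

**Assumption 1 (Smoothness).** $F$ is $C^4$. The derivatives of $\mathcal L(\cdot\,;\xi)$ of orders one to three are bounded on compact sets, uniformly in $\xi$.

**Assumption 2 (Manifold of minimizers).** $\Gamma$ is a $C^2$ embedded submanifold of codimension $m\ge3$. On $\Gamma$, we have $F=0$ and $\nabla F=0$, and $\nabla^2F$ is positive semidefinite of rank $m$.

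**Assumption 3 (Noise).** Each $\mathcal L(\cdot\,;\xi)$ is constant on $\Gamma$. For $v$ in any compact subset of $\Gamma$ and unit vectors $e$ normal to $\Gamma$ at $v$, the quantity $\mathbb E_{\xi\sim P}\langle e,\nabla\mathcal L(v;\xi)\rangle^2$ is bounded away from zero.

The value $F=0$ is a normalization. The first part of Assumption 3 holds when all points of $\Gamma$ make the same predictions. The noise in the second part may come from mini-batches or from disagreement between clients. Points of $\Gamma$ need not minimize any $F_i$.

**Assumption 4 (Sparse participation).** For a fixed $\gamma>0$,
$$\eta\le\rho^{2+\gamma},\qquad(\rho/\eta)^2\le N\le\rho^{\gamma}/(\eta\rho).$$

One example is $\eta=\rho^{9/4}$ and $N=\rho^{-3}$. The lower bound on $N$ makes the memory long. The upper bound keeps the motion along $\Gamma$ between two visits of a client below $\rho$.

Let $X$ be a vector field on $\Gamma$. We say that an algorithm *follows $X$ on the clock $\alpha$* if the following holds. For every $w^0\in U$, every solution $v:[0,\bar s]\to\Gamma$ of $\dot v=X(v)$ with $v(0)=\Phi(w^0)$, and every $s_0\in(0,\bar s)$,
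$$\sup_{s_0\le s\le\bar s}\|w^{\lfloor s/\alpha\rfloor}-v(s)\|\to0\quad\text{in probability}.$$

### 4.2 Global Sharpness Results

Let $\theta,\theta'$ be independent and uniform on the unit sphere of an $m$-dimensional space. Define
$$R_m=\tfrac12\mathbb E\|\theta-\theta'\|,\qquad c_m=\frac{1-R_m^2}{2m}.$$
For example, $R_3=2/3$. Jensen's inequality gives $R_m^2\le1/2$, so $c_m\ge1/(4m)$.

**Theorem 1.** *Under Assumptions 1–4, FedLESAM follows*
$$\dot v=-c_m\,\nabla_\Gamma\operatorname{tr}\nabla^2F(v)\tag{2}$$
*on the clock $\eta\rho^2$.*

Thus two federations with the same global loss have the same limiting trajectory. The speed involves the rank $m$ of the Hessian and not the number $d$ of parameters. For comparison, uniformly random directions in $\mathbb R^d$ give the coefficient $1/(2d)$ (Appendix B.5). FedLESAM finds the curved subspace without computing it.

### 4.3 Estimation Error

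**Theorem 2.** *In the setting of Theorem 1, fix $s\in(0,\bar s)$. Put $t_0=\lfloor s/(\eta\rho^2)\rfloor$ and $H=\nabla^2F(v(s))$, and take $\theta,\theta'$ in the normal space at $v(s)$. The following limits hold in probability, with weak convergence of measures.*

*(a) The empirical law of $(z_i^{t_0}-\Phi(w^{t_0}))/\rho$, $i\le N$, tends to the law of $R_m\theta$.*

*(b) The empirical law of $\big((w^t-\Phi(w^t))/\rho,\ u_i^t\big)$, over $i\le N$ and $t_0\le t<t_0+N$, tends to the law of*
$$\Big(R_m\theta,\ \frac{\theta'-\theta}{\|\theta'-\theta\|}\Big).\tag{3}$$

*(c) Over the same indices, the mean cosine between $u_i^t$ and $\nabla F(w^t)$ tends to*
$$-R_m\,\mathbb E\frac{\langle\theta,H\theta\rangle}{\|H\theta\|}<0.$$

So the perturbation points downhill on average, although it was designed as an ascent direction. This does not contradict the estimation bound of Fan et al., which concerns full participation.

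### 4.4 Local and Fresh Perturbations

FedSAM uses the direction $\hat g=\nabla\mathcal L/\|\nabla\mathcal L\|$ of the current mini-batch. *Fresh FedLESAM* gives every client the direction of $w^{t-1}-w^t$. This is the estimate for which the stored model was meant to be a cheap substitute.

**Theorem 3.** *Let Assumptions 1–4 hold with $K=E=1$ and with $\mathcal L$ and $P$ fixed. Suppose $\|\nabla\mathcal L\|$ is bounded away from zero on compact subsets of $\Gamma$.*

*(a) FedSAM follows $-\nabla_\Gamma\mathbb E\|\nabla\mathcal L(v;\xi)\|$ on the clock $\eta\rho$.*

*(b) If $\mathbb E\hat g=0$ on $\Gamma$, fresh FedLESAM follows the tangential part of $-\frac12\mathbb E\nabla^3F(v)[\hat g,\hat g]$ on the clock $\eta\rho^2$.*

Theorem 3 is a short computation, included for comparison.

## 5 Examples

Write $w=(a,b)\in\mathbb R\times\mathbb R^m$ and $F=\frac12\sum_j\lambda_j(a)b_j^2$. Then $\Gamma=\{b=0\}$ over an open interval on which all $\lambda_j$ are positive.

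**Only the stale perturbation flattens.** Take $m=3$, $|a|<1$, $\lambda=(6+2a,\,2-a,\,1)$ and $\mathcal L=F+(2-a)\langle\xi,b\rangle$. Each client holds one vector $\xi=\pm e_j$. The three axes occur in proportions $\frac15,\frac35,\frac15$, with both signs equally frequent. The trace $9+a$ and the top eigenvalue $6+2a$ both increase with $a$. On their respective clocks, FedSAM has $\dot a=1$, fresh FedLESAM has $\dot a=\frac1{10}$, and FedLESAM has $\dot a=-\frac5{54}$.

**The top eigenvalue is controlled up to exactly a factor $m$.** Along (2) the trace does not increase, so $\lambda_{\max}$ grows by at most a factor $m$. This is sharp. For small $\epsilon>0$, take
$$\lambda_1=1+(m-1-2\epsilon)(1-a^2),\qquad\lambda_j=1-\Big(1-\frac\epsilon{m-1}\Big)(1-a^2)\quad(j\ge2)$$
near $[0,1]$, with any noise satisfying Assumption 3. The trace is $m-\epsilon+\epsilon a^2$. From $a=1$, the flow tends to $a=0$, and $\lambda_{\max}$ rises from $1$ to $m-2\epsilon$. FedLESAM therefore does not reproduce full-batch SAM.

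## 6 Conclusion

Under sparse participation, FedLESAM does reduce a sharpness of the global loss. That sharpness is the trace, and the mechanism is repulsion from stale models.

The results are asymptotic, in fixed dimension, and come without a rate. They do not cover $N\ll(\rho/\eta)^2$, noise that vanishes on $\Gamma$, or the Scaffold and FedDyn variants. We do not know whether the lower bound on $N$ can be relaxed to $N\eta\to\infty$.

## Appendix A. Related Works

**Implicit bias of SAM.** Wen et al. (2023) show that full-batch SAM descends the top eigenvalue, and that single-sample SAM descends the trace at interpolating minimizers. Trace regularization also arises from label noise (Li et al., 2022) and from random perturbations (Ahn et al., 2024). In those results, the trace comes from the structure of the sample losses or of the injected noise. Here the noise may be anisotropic, and the algorithm produces the isotropy. The method of tracking $\Phi(w^t)$ is taken from this literature.

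**Self-interacting processes.** Benaïm et al. (2002) and Benaïm and Raimond (2005) study diffusions driven by their occupation measure, and Du et al. (2023) treat exponentially fading memory. These works use regular interactions and a fixed noise level. Our kernel is singular, and the rescaled noise vanishes at a polynomial rate. Avoidance of saddles is classical for smooth fields (Pemantle, 1990). Lemma 6 obtains it without uniform continuity of the Hessian.

**Aggregation equilibria.** The sphere of radius $R_m$ is the known minimizer of the energy with quadratic attraction and linear repulsion (Frank and Matzke, 2023, Theorem 1). Carrillo and Shu (2021) prove radial symmetry of stable steady states by comparing them with small rotations, and then use the sign of a bilaplacian for uniqueness. Lemma 7 adapts both ideas to a measure that evolves in time. Its last step is a conditional-gradient argument, as in herding (Bach et al., 2012).

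## Appendix B. Implementation of Theoretical Analysis

### B.1 Notations and Conventions

We use the following known facts (Arora et al., 2022, Lemma B.15; Li et al., 2022, Lemma 4.3; collected in Wen et al., 2023, Sec. 3). The basin $U$ is open, and $\Phi$ has locally Lipschitz second derivatives on it. Moreover, $D\Phi\,\nabla F=0$ on $U$, and $D\Phi(v)$ is the tangential projection for $v\in\Gamma$. Expanding $D\Phi\,\nabla F=0$ to second order at $v\in\Gamma$ gives
$$D^2\Phi(v)[e,\nabla^2F(v)e]=-\tfrac12D\Phi(v)\nabla^3F(v)[e,e]\qquad(e\in\mathbb R^d).\tag{4}$$

Put
$$\tau=\sqrt\eta/\rho,\qquad h=\eta/\rho=\rho\tau^2=\tau\sqrt\eta,\qquad p=K/N,\qquad B=\lceil N\log^2N\rceil.$$
Assumption 4 implies
$$\rho\le\tau^2\le\rho^\gamma,\qquad h^{-2}\le N\le\rho^{-4},\qquad\eta\rho B\to0,\qquad\eta\sqrt B\log N\to0.\tag{5}$$

Let $\ell_r(a)=(\|a\|^2+r^2)^{1/2}$ and $\ell=\ell_h$. Direct calculation gives $\|\nabla\ell\|\le1$, $0\preceq\nabla^2\ell\preceq I/\ell$, $\|\nabla^3\ell\|\le C/\ell^2$, and
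$$\Big\|\nabla\ell(a)-\frac a{\|a\|}\Big\|\le\frac h{\ell(a)},\qquad\|\nabla\ell(a+\delta)-\nabla\ell(a)\|\le\frac{2\|\delta\|}{\ell(a)},\qquad\frac h{\ell(a+\delta)}\le\frac{h+\|\delta\|}{\ell(a)}.\tag{6}$$
Define
$$v_t=\Phi(w^t),\qquad n_t=\frac{w^t-v_t}\rho,\qquad J_t=\frac1N\sum_i\frac1{\ell((z_i^t-w^t)/\rho)}\le\frac1h.$$

Choose compact neighborhoods $\Gamma_0\subset\operatorname{int}\Gamma_1$ of the curve $v([0,\bar s])$ in $\Gamma$. Let $\sigma_j$ be the first round with $v_t\notin\Gamma_j$. We consider only $t\le2\bar s/(\eta\rho^2)$. The symbol $\mathbb E_t$ conditions on the history before round $t$. Constants $c,C>0$ do not depend on $\rho$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\rho^j)$ for every $j$. Polynomially many such events may be intersected. Once a bound is proved w.o.p., we stop the process at its first failure. All quantities below are polynomially bounded, so this changes expectations negligibly, and we omit it from the notation.

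### B.2 Key Lemmas

**Lemma 1 (Localization).** *For any perturbations of norm at most $\rho$, w.o.p. the iterates stay in a fixed compact subset of $U$ until $\sigma_1$, $\max_{t\le3B}\|v_t-v_0\|=o(1)$, and $\|n_t\|\le C$ for $B\le t<\sigma_1$.*

*Proof.* On compact sets,
$$w^{t+1}=w^t-\eta\big(\nabla F(w^t)+\zeta_t'+O(\rho)\big),\tag{7}$$
where $\zeta_t'$ is a bounded martingale difference. By the inequalities of Azuma and Grönwall, the iterates w.o.p. track gradient flow for any fixed time. So at some $t_1=O(1/\eta)$ they are well inside a thin tube $\mathcal T=\{w:\Phi(w)\in\Gamma_1,\ \|w-\Phi(w)\|\le r_0\}$.

On $\mathcal T$ we have $F\asymp\|\nabla F\|^2\asymp\|w-\Phi(w)\|^2$, and
$$F(w^{t+1})\le F(w^t)-\tfrac\eta2\|\nabla F(w^t)\|^2-\eta\langle\nabla F(w^t),\zeta'_t\rangle+C\eta\rho^2.$$
For a small constant $a>0$, let $\Psi_t=\exp(aF(w^t)/\eta)$, set to zero after the first exit from $\mathcal T$. Hoeffding's lemma gives $\mathbb E_t\Psi_{t+1}\le\Psi_t^{1-c\eta}e^{C\rho^2}$. Hence
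$$\log\mathbb E\Psi_{t+1}\le(1-c\eta)\log\mathbb E\Psi_t+C\rho^2.$$
By Markov's inequality, up to the exit,
$$F(w^t)\le(1-c\eta)^{t-t_1}F(w^{t_1})+C\rho^2,$$
except with probability $e^{-1/\tau^2}$ per round. This excludes an exit before $\sigma_1$. It also bounds $n_t$ for $t\ge B$, since $\eta B\ge\tau^{-2}$.

Finally, (7), $D\Phi\,\nabla F=0$ and Azuma's inequality give $\|v_t-v_0\|=O(\eta\rho B+\eta\sqrt B\log N)$ for $t\le3B$. ∎

**Lemma 2 (Memory).** *(a) Let $t\ge B$. Let $f_1,\dots,f_N$ be uniformly bounded functions known at round $t-B$, with mean $\bar f$. W.o.p. every client is active during $[t-B,t)$, and*
$$\frac1N\sum_if_i(z_i^t)=\sum_{j=1}^Bp(1-p)^{j-1}\bar f(w^{t-j})+O(N^{-1/2}\log N).$$

*(b) W.o.p., for $B\le t<\sigma_1$,*
$$\Big\|\frac1N\sum_i(\nabla F_i-\nabla F)(w^t+\rho u_i^t)\Big\|\le C\rho h(\log N+J_t).$$

*Proof.* (a) A client is missed with probability $(1-p)^B\le e^{-\log^2N}$. The average $Y_t=\frac1N\sum_if_i(z_i^t)$ satisfies
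$$Y_{t+1}=(1-p)Y_t+p\bar f(w^t)+\epsilon_t,$$
with martingale differences $\epsilon_t=O(1/N)$. Unroll this $B$ times and apply Azuma's inequality, using $\sum_j(1-p)^{2j}/N^2\le1/N$.

(b) Let $g_i=\nabla F_i-\nabla F$. For fixed $w$, take
$$f_i(z)=\rho^{-1}\big[g_i\big(w+\rho\nabla\ell((z-w)/\rho)\big)-g_i(w)\big].$$
These functions are bounded, have mean zero, and are Lipschitz in $w$ with a constant polynomial in $1/\rho$. A union bound over a polynomial net makes (a) uniform in $w$ on compact sets. Put $w=w^t$. By (6), replacing $\nabla\ell$ by $u_i^t$ changes the average by $O(hJ_t)$. Conclude with $\sum_ig_i=0$ and $N^{-1/2}\le h$. ∎

**Lemma 3 (Slow motion).** *For $B\le t<\sigma_1$, we have $\|v_{t+1}-v_t\|\le C\eta\rho$ and*
$$\frac{\mathbb E_t[v_{t+1}-v_t]}{\eta\rho^2}=\frac1N\sum_iD^2\Phi(v_t)\big[u_i^t,\nabla^2F(v_t)(n_t+u_i^t)\big]+O\big(\tau^2(\log N+J_t)\big).$$

*Proof.* We have $v_{t+1}-v_t=D\Phi(w^t)(w^{t+1}-w^t)+O(\eta^2)$. The first claim follows from $D\Phi(v_t)\nabla\mathcal L(v_t;\xi)=0$. Local iterates are within $O(\eta)$ of $w^t$, so Lemma 2(b) gives
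$$\mathbb E_t[w^{t+1}-w^t]=-\frac\eta N\sum_i\nabla F(w^t+\rho u_i^t)+O\big(\eta\rho h(\log N+J_t)\big).\tag{8}$$
Since $D\Phi\,\nabla F=0$ at $w^t+\rho u$,
$$\begin{aligned}-D\Phi(w^t)\nabla F(w^t+\rho u)&=\big[D\Phi(w^t+\rho u)-D\Phi(w^t)\big]\nabla F(w^t+\rho u)\\&=\rho^2D^2\Phi(v_t)[u,\nabla^2F(v_t)(n_t+u)]+O(\rho^3).\end{aligned}$$
Combine these identities with (5). ∎

**Blocks.** Fix $t_*\ge B$ and condition on a history with $t_*<\sigma_0$. By Markov's inequality, overwhelming events remain overwhelming, except for a negligible set of histories that we discard. The estimates below concern the *block* $[t_*,t_*+4B]$ and are uniform in $t_*$ and in the history.

Let $v_*=v_{t_*}$ and $H=\nabla^2F(v_*)$, and let $\mathsf P$ project onto the range of $H$. Put $x_t=(w^t-v_*)/\rho$, let $\mu_t$ be the empirical law of $(z_i^t-v_*)/\rho$, and define
$$V_t(x)=\tfrac12\|x\|^2-\int\big(\ell(x-y)-\|y\|\big)\mu_t(dy).$$
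While $x_t$ is bounded, (6) and (8) give
$$x_{t+1}-x_t=-\eta H\nabla V_t(x_t)+\eta e_t+h\zeta_t,\qquad\|e_t\|\le C(\rho+hJ_t).\tag{9}$$
Here $e_t$ is known at round $t$, and $\zeta_t=\zeta_t^0+O(\rho)$ is a martingale difference, where
$$\zeta_t^0=-\frac1{KE}\sum_{i\in\mathcal S_t}\sum_k\nabla\mathcal L(v_*;\xi_{i,k}^t).$$
The $\zeta_t^0$ are i.i.d., centered, bounded and in the range of $\mathsf P$. Their covariance is
$$\frac1K\Big(\frac{N-K}{N-1}\Sigma_{\rm between}+\frac1E\Sigma_{\rm within}\Big),$$
in terms of the gradient covariances between and within clients. By Assumption 3 it dominates $c\mathsf P$.

**Lemma 4 (Energy bound).** *W.o.p., $\|v_t-v_*\|=o(\rho)$ throughout the block. For every interval $\mathcal I$ of at least $N$ rounds in the block,*
$$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbb E\big[\tau^{-2}\|\mathsf P\nabla V_t(x_t)\|^2+J_t\big]\le C.\tag{10}$$

*Proof.* Stop when $\|v_t-v_*\|$ first exceeds $\rho$. Until then $x_t$, $V_t(x_t)$ and $\nabla V_t(x_t)$ are bounded, and $\Delta=x_{t+1}-x_t$ is $O(h)$. We have
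$$\nabla^2\ell(a)[\Delta,\Delta]=\frac{h^2\|\Delta\|^2+\|a\wedge\Delta\|^2}{\ell(a)^3}.$$
Along the segment from $a$ to $a+\Delta$, the numerator is constant and $\ell\le C\ell(a)$. Choose a unit vector $e\perp a$ in the range of $\mathsf P$. The numerator is at least $\ell(a)^2\langle e,\Delta\rangle^2$, and $\mathbb E_t\langle e,\Delta\rangle^2\ge ch^2$. Therefore
$$\mathbb E_t\big[\ell(a+\Delta)-\ell(a)-\langle\nabla\ell(a),\Delta\rangle\big]\ge ch^2/\ell(a).$$

Replacing $K$ stored models changes the potential by $O(1/N)=O(h^2)$. The term $\eta e_t$ in (9) contributes $O(h^2+\rho h^2J_t)$. So, for small $\rho$,
$$\mathbb E_tV_{t+1}(x_{t+1})-V_t(x_t)\le-ch^2\big(\tau^{-2}\|\mathsf P\nabla V_t(x_t)\|^2+J_t\big)+Ch^2.\tag{11}$$

The increments of $V_t(x_t)$ are $O(h)$, and $h\sqrt B\ge\log N$. Summing (11) and applying Azuma's inequality gives $\sum J_t\le CB$ w.o.p., up to the stopping time. Lemma 3 and Azuma's inequality then give
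$$\|v_t-v_*\|\le C\eta\rho^2B+\eta\rho\sqrt B\log N=o(\rho).$$
Thus w.o.p. the stop does not occur. Summing (11) over $\mathcal I$ and using $h^2|\mathcal I|\ge1$ proves (10). ∎

The next lemma shows that a bounded adversarial force cannot hold a noisy process at a saddle.

**Lemma 5 (Escape).** *Fix $\lambda>0$ and $\Lambda\ge1$, and put $\omega=\lambda/(2d)$. Let $G$ be a symmetric $d\times d$ matrix with $\|G\|\le\Lambda$ and a unit eigenvector $e$ of eigenvalue at least $\lambda$. Let $Z_0=0$ and*
$$Z_{j+1}=Z_j+\eta(GZ_j+b_j)+\sqrt\eta\,\zeta_j,\qquad\|b_j\|\le\Lambda+\tfrac\omega4\|Z_j\|,$$
*where $b_j$ is known at step $j$. Suppose the $\zeta_j=\zeta_j^0+O(\rho)$ are martingale differences bounded by $\Lambda$. Suppose the $\zeta_j^0$ are i.i.d., independent of the past and centered, with covariance at least $ee^\top/\Lambda$.*

*Then there is $q>0$ such that, for each $T\ge1$ and all small $\rho$, with $j_T=\lceil T/\eta\rceil$,*
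$$\mathbb E\|Z_{j_T}\|^2\ge qe^{\omega T},\qquad\mathbb E\max_{j\le j_T}\|Z_j\|^4\le C_T.$$
*The constant $q$ depends only on $d,\lambda,\Lambda$, and $C_T$ depends also on $T$.*

*Proof.* The upper bound follows from the inequalities of Grönwall and Burkholder.

At most $d-1$ eigenvalues lie below $\lambda$. So one of the $d$ intervals $(2j\omega,2(j+1)\omega)\subset(0,\lambda)$ contains none. Let $\beta\ge\omega$ be its midpoint, and put $\phi(z)=\langle z,\operatorname{sign}(G-\beta I)z\rangle$. Then
$$\langle\nabla\phi(z),Gz\rangle\ge2\beta\phi(z)+2\omega\|z\|^2.$$
The last term absorbs, up to a constant, the contributions of $b_j$ and of the second-order terms. So there is $A=A(d,\lambda,\Lambda)>0$ with
$$\mathbb E_j[\phi(Z_{j+1})-A]\ge(1+2\beta\eta)(\phi(Z_j)-A).\tag{12}$$

Choose $a$ so that $\phi\ge A+1$ on the ball of radius $2$ about $ae$. For $s_1\le1$, consider the event that the path $s\mapsto\sqrt\eta\sum_{j<s/\eta}\zeta_j$ stays within distance $1$ of $s\mapsto(s/s_1)ae$ on $[0,s_1]$. On this event, Grönwall's inequality bounds $Z$ independently of $s_1$. If $s_1$ is a small enough constant, the accumulated drift is at most $1$, and so $\phi(Z_{\lceil s_1/\eta\rceil})\ge A+1$.

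This event has probability at least some $q_1>0$, uniformly for small $\rho$. Otherwise, take a sequence of counterexamples along which $e$ and the covariance converge. By Donsker's theorem for bounded triangular arrays, the path converges to a Brownian motion whose covariance has $e$ in its range. The straight path lies in its support, a contradiction.

Iterating (12) on this event gives $\mathbb E\|Z_{j_T}\|^2\ge q_1e^{\omega(T-2)}$. ∎

**Lemma 6 (No time is spent at saddles).** *Fix $r,\epsilon>0$. Let $t$ be uniform on an interval of at least $N$ rounds in $[t_*,t_*+3B]$, independently of the algorithm. Then*
$$\mathbb P\Big(\lambda_{\max}\Big(\mathsf P\int_{\|x_t-y\|>r}\nabla^2\ell(x_t-y)\,\mu_t(dy)\,\mathsf P\Big)\ge1+\epsilon\Big)\to0.$$

*Proof.* **Step 1: a polynomial bound on displacement.** Fix $T\ge1$. By (5), $j_T/N=O(T\tau^2)$. Also $\|e_t\|^2\le C(\rho^2+hJ_t)$. Sum (9) over $j_T$ rounds, apply Cauchy–Schwarz to the drift, and average over $t$ using (10). This gives
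$$\mathbb E\|x_{t+j_T}-x_t\|^2\le CT^2\tau^2.\tag{13}$$

**Step 2: a light shell.** Fix a large $M$. By (10), outside an event of probability $C/M$,
$$J_t\le M,\qquad\|\mathsf P\nabla V_t(x_t)\|\le M\tau.$$
Let $\mathcal B$ be the event of the lemma intersected with these two bounds.

We will choose $\kappa\in(0,\frac12)$ and then, successively, constants $1=A_0<A_1<\dots<A_{l_0}$, where $l_0=\lceil M/\kappa^2\rceil$. On $\mathcal B$, one of the shells
$$A_l\tau<\|y-x_t\|\le A_{l+1}\tau\qquad(l<l_0)$$
contributes at most $\kappa^2$ to $J_t$. Let $\mathcal B_l\subset\mathcal B$ be the event that $l$ is the first such index. It is determined at round $t$. On it, put
$$Q=I-\int_{\|y-x_t\|>A_{l+1}\tau}\nabla^2\ell(x_t-y)\,\mu_t(dy).$$
Then $\|Q\|\le1+M$. For small $\rho$ we have $A_{l+1}\tau\le r$. Since $\nabla^2\ell\succeq0$, the matrix $\mathsf PQ\mathsf P$ has an eigenvalue at most $-\epsilon$.

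**Step 3: linearization.** Let $j\le j_T$ and $\delta=x_{t+j}-x_t$. If $\|\delta\|\le\kappa^2A_{l+1}\tau/M$, then for small $\rho$,
$$\|\nabla V_{t+j}(x_{t+j})-\nabla V_t(x_t)-Q\delta\|+hJ_{t+j}\le C(MA_l\tau+\kappa^2\|\delta\|).\tag{14}$$
Here $C$ is independent of $M$, $\kappa$, $T$ and the $A_l$. There are four contributions.

- The at most $Kj_T$ replaced models contribute $O(T\tau^2)\le\tau$.
- The inner ball has mass at most $(A_l\tau+h)M$, and both $\|\nabla\ell\|$ and $h/\ell$ are at most one.
- By (6), the shell contributes at most $\kappa^2(h+3\|\delta\|)$.
- Outside the shell, $\|\delta\|\le\kappa^2\ell(x_t-y)/M$. The bound on $\nabla^3\ell$ gives a total Taylor remainder of at most $C\kappa^2\|\delta\|$. The contribution to $hJ_{t+j}$ is at most $2hM$.

Let $\Theta=H^{-1/2}\mathsf P+\kappa^{-1}(I-\mathsf P)$, where $H$ is inverted on its range, and put $Z_j=\Theta(x_{t+j}-x_t)/\tau$. We have $\|\Theta\|\le C/\kappa$, $\|\Theta^{-1}\|\le C$, and
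$$\Theta HQ\Theta^{-1}=H^{1/2}QH^{1/2}+O(\kappa M).$$
Put $L=c\kappa^2A_{l+1}/M$. By (9) and (14), while $\|Z_j\|\le L$, the process $Z$ satisfies the recursion of Lemma 5 with noise $\Theta\zeta_{t+j}$ and
$$G=-H^{1/2}QH^{1/2},\qquad\|b_j\|\le C(MA_l/\kappa+\kappa M\|Z_j\|).$$
The top eigenvalue of $G$ is at least $\lambda=c\epsilon$, and its eigenvector lies in the range of $\mathsf P$. Fix $\kappa$ so that $C\kappa M\le\omega/4$. The constant $\Lambda$ then depends on $A_l$ but not on $A_{l+1}$.

**Step 4: comparison.** After $\|Z_j\|$ exceeds $L$, or the algorithm is stopped, continue an auxiliary copy with $b_j=0$ and noise $\Theta\zeta^0$. Lemma 5 applies to this copy. Discarding the paths that leave the ball gives
$$\mathbb E\|Z_{j_T}\|^2\ge\mathbb P(\mathcal B_l)\big(qe^{\omega T}-C_T/L^2\big)-o(1).$$
By (13), the left side is at most $CT^2/\kappa^2$.

Given $A_l$, choose $T$ with $qe^{\omega T}\ge1+Ml_0\,CT^2/\kappa^2$. Then choose $A_{l+1}>A_l$ with $L^2\ge C_T$. This yields $\limsup\mathbb P(\mathcal B_l)\le1/(Ml_0)$. The probability in the lemma therefore has upper limit at most $C/M$. Let $M\to\infty$. ∎

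Let $\nu^*$ be the uniform law on the sphere of radius $R_m$ in $\mathbb R^m$. Since $1-\langle\theta,\theta'\rangle=\frac12\|\theta-\theta'\|^2$, symmetry gives
$$\mathbb E\Big[\frac{\theta-\theta'}{\|\theta-\theta'\|}\,\Big|\,\theta\Big]=R_m\theta.\tag{15}$$
So $\nu^*$ is carried by critical points of its own potential (1).

**Lemma 7 (Rigidity).** *Let $m\ge3$. Let $(\pi_s)_{s\in\mathbb R}$ be a measurable family of probability measures on a ball in $\mathbb R^m$, and put*
$$\nu_s=\int_{-\infty}^se^{s'-s}\pi_{s'}\,ds'.$$
*Suppose that, for a.e. $s$ and $\pi_s$-a.e. $x$,*
$$\nu_s(\{x\})=0,\qquad\int\frac{x-y}{\|x-y\|}\,\nu_s(dy)=x,\qquad\int\nabla_x^2\|x-y\|\,\nu_s(dy)\preceq I.\tag{16}$$
*Then $\nu_s=\nu^*$ for every $s$, and $\pi_s=\nu^*$ for a.e. $s$.*

*Proof.* The form $\langle\alpha,\alpha'\rangle_{\mathcal E}=-\iint\|x-y\|\,\alpha(dx)\alpha'(dy)$ is positive definite on compactly supported signed measures of total mass zero (Székely and Rizzo, 2013). Put
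$$W_s(x)=\int\|x-y\|\,\nu_s(dy),\qquad\mathcal J_s(x)=\int\|x-y\|^{-1}\nu_s(dy).$$
Taking the trace in (16) gives $\mathcal J_s(x)\le m/(m-1)$ at every point satisfying (16).

**Step 1: rotation invariance.** For $a\ne0$,
$$0\le\|a+\delta\|-\|a\|-\frac{\langle a,\delta\rangle}{\|a\|}\le\frac{\|\delta\|^2}{2\|a\|}.$$
So at a point satisfying (16), the quantity $W_s(x+\delta)-W_s(x)-\langle x,\delta\rangle$ is at most $\|\delta\|^2$. By dominated convergence, it is also at most $\frac12\|\delta\|^2+o(\|\delta\|^2)$.

Let $\Omega$ be antisymmetric and $O_\varphi=e^{\varphi\Omega}$. For $\delta=O_\varphi x-x$ we have $\langle x,\delta\rangle=-\frac12\|\delta\|^2$. Hence
$$\varphi^{-2}\big(W_s(O_\varphi x)-W_s(x)\big)$$
is uniformly bounded above and has nonpositive upper limit as $\varphi\to0$.

Let $D_\varphi(s)=\|O_\varphi\nu_s-\nu_s\|_{\mathcal E}^2$, where rotations act by push-forward. From $\dot\nu_s=\pi_s-\nu_s$,
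$$\dot D_\varphi=-2D_\varphi+2\int\big[W_s(O_\varphi x)+W_s(O_{-\varphi}x)-2W_s(x)\big]\pi_s(dx).$$
The function $D_\varphi$ is bounded, so we may solve this equation from $-\infty$. The reverse Fatou lemma then gives $D_\varphi(s)=o(\varphi^2)$. By the triangle inequality,
$$D_\varphi(s)^{1/2}\le jD_{\varphi/j}(s)^{1/2}\to0\qquad(j\to\infty).$$
Thus every $\nu_s$ is rotation invariant.

**Step 2: the points are global minimizers.** We have $\Delta W_s=(m-1)\mathcal J_s$. The divergence theorem gives, for $x\ne0$,
$$\nabla V_{\nu_s}(x)=(1-g(\|x\|))x,$$
where $g(r)$ is $\frac{m-1}m$ times the mean of $\mathcal J_s$ over the centered ball of radius $r$. For $m\ge3$, the function $\|x\|^{-1}$ is superharmonic, and hence so is $\mathcal J_s$. Therefore $g$ is nonincreasing and $g\le\frac{m-1}m\mathcal J_s(0)$.

It follows that every nonzero critical point of $V_{\nu_s}$ is a global minimizer. If the origin satisfies (16), then $g\le1$, and it is a global minimizer too. So $\pi_s$ is carried by minimizers of $V_{\nu_s}$. By (15) and the same argument, $\nu^*$ is carried by minimizers of $V_{\nu^*}$.

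**Step 3: contraction.** By Step 2,
$$\langle\nu_s-\nu^*,\pi_s-\nu^*\rangle_{\mathcal E}=\int(V_{\nu_s}-V_{\nu^*})\,d(\pi_s-\nu^*)\le0.$$
Thus $\frac d{ds}\|\nu_s-\nu^*\|^2_{\mathcal E}\le-2\|\nu_s-\nu^*\|^2_{\mathcal E}$. A bounded nonnegative function on $\mathbb R$ with this property vanishes. Finally, $\pi_s=\nu_s+\dot\nu_s$. ∎

**Lemma 8 (Averaging).** *Put $t_0=t_*+2B$, and take $\theta,\theta'$ in the normal space at $v_*$. Uniformly over blocks, $\mu_{t_0}$ approaches the law of $R_m\theta$ in probability. Likewise, the empirical law of $(n_t,u_i^t)$, over $i\le N$ and $t_0\le t<t_0+N$, approaches the law (3).*

*Proof.* It suffices to treat an arbitrary sequence of blocks with $\rho\to0$ along which $v_*$ converges. We keep the notation $\mathsf P$ for the limiting projection.

By Lemmas 1 and 4, $x_t=n_t+o(1)$ lies in a fixed ball. Taylor expansion of $\Phi$ gives $D\Phi(v_t)n_t=O(\rho)$, so $(I-\mathsf P)x_t=o(1)$. By Lemma 2(a), for $|t-t_0|\le B$ the measure $\mu_t$ is carried by such points.

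The random measures
$$p\sum_{|t-t_0|\le B}\delta_{(p(t-t_0),\,x_t)}$$
are tight in the vague topology. Along a subsequence they converge in law to $ds\,\pi_s(dx)$, with $\pi_s$ carried by a ball in the normal space. Define $\nu_s$ as in Lemma 7. Apply Lemma 2(a) to a countable dense family of continuous test functions. It shows that $\mu_{t_0+\lfloor s/p\rfloor}$ converges jointly to $\nu_s$, locally uniformly in $s$.

Consequently, for every continuous $\psi$ and every $S>0$, the sum $p\sum_{p|t-t_0|\le S}\psi(x_t,\mu_t)$ converges in law to $\int_{-S}^S\int\psi(x,\nu_s)\,\pi_s(dx)\,ds$. For fixed $r>0$, we use three such functions.

- The function $\int\ell_r(x-y)^{-1}\mu(dy)$ is at most $J_t$ at $(x_t,\mu_t)$. By (10) and monotone convergence as $r\to0$, we get $\mathcal J_s(x)<\infty$ for $ds\,\pi_s$-a.e. $(s,x)$. In particular $\nu_s(\{x\})=0$.
- The function $\|\mathsf P(x-\int\nabla\ell_r(x-y)\mu(dy))\|$ is at most $\|\mathsf P\nabla V_t(x_t)\|+rJ_t$. By (10), its limiting mean is $O(r)$. Letting $r\to0$ gives the second condition in (16).
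- Let $\chi$ be continuous and nondecreasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. The bounded function
$$\Big(\lambda_{\max}\Big(\mathsf P\int\chi(\|x-y\|/r)\,\nabla_x^2\|x-y\|\,\mu(dy)\,\mathsf P\Big)-1\Big)_+$$
has limiting mean zero by Lemma 6, since $\nabla^2\ell\to\nabla^2\|\cdot\|$ uniformly away from the origin. Letting $r\to0$ gives the third condition.

Lemma 7 now shows that, almost surely, $\nu_s=\nu^*$ for all $s$ and $\pi_s=\nu^*$ for a.e. $s$. The limit is deterministic, so convergence holds in probability. Taking $s=0$ proves the first claim.

For the second claim, replace $u_i^t$ by $\nabla\ell_r((z_i^t-w^t)/\rho)$. The mean error over clients is at most $rJ_t$. Pass to the limit on $s\in[0,K]$, and then let $r\to0$ using (10). ∎

### B.3 Proof of Theorem 1

Let $(n,u)$ have the law (3) at $v_*$. By (15), $\mathbb E[u\mid n]=-n$. Isotropy then gives
$$\mathbb E\big[u(n+u)^\top\big]=\frac{1-R_m^2}m\,\mathsf P.$$
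Sum (4) over an orthonormal basis of tangent and normal vectors. The tangent vectors contribute zero to its left side. Hence
$$\mathbb E\,D^2\Phi(v_*)[u,H(n+u)]=-c_m\nabla_\Gamma\operatorname{tr}\nabla^2F(v_*)=:X(v_*).$$

Divide the rounds after $3B$ into windows $[t_0,t_0+N)$, and attach to each the block with $t_*=t_0-2B$. Lemmas 3, 4 and 8 give, uniformly over windows,
$$\mathbb E\Big[\mathbf 1_{t_*<\sigma_0}\Big\|\sum_{t=t_0}^{t_0+N-1}\big(\mathbb E_t[v_{t+1}-v_t]-\eta\rho^2X(v_t)\big)\Big\|\Big]=o(\eta\rho^2N).$$
There are $O(1/(\eta\rho^2N))$ windows, so these errors sum to $o(1)$. The martingale part of $v_t$ has total variance $O(\eta^2/(\eta\rho^2))=O(\tau^2)$. Motion within one window, or during the first $3B$ rounds, is $o(1)$ by Lemmas 4 and 1. Therefore
$$v_t=v_0+\eta\rho^2\sum_{j<t}X(v_j)+o(1)$$
in probability, uniformly for $t\le\min\{\sigma_0,\bar s/(\eta\rho^2)\}$.

The field $X$ is Lipschitz on $\Gamma_1$. Grönwall's inequality gives $v_t-v(\eta\rho^2t)\to0$ uniformly on this range. In particular, $\sigma_0>\bar s/(\eta\rho^2)$ with probability tending to one. Lemma 1 gives $\|w^t-v_t\|\le C\rho$ for $t\ge B$, which completes the proof. ∎

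### B.4 Proof of Theorem 2

Take $t_*=t_0-2B$. By Appendix B.3, $v_*\to v(s)$ in probability and $\mathbb P(t_*<\sigma_0)\to1$. Parts (a) and (b) follow from Lemmas 4 and 8.

For (c), we have $\nabla F(w^t)/\rho=Hn_t+o(1)$. The cosine is bounded, and it is continuous near the support of (3). Part (b) and $\mathbb E[u\mid\theta]=-R_m\theta$ give the stated limit. ∎

### B.5 Proof of Theorem 3

Lemma 1 applies to both algorithms, and the mini-batches $\xi^t$ are i.i.d. with law $P$.

(a) Near $\Gamma$,
$$\nabla\mathcal L(w+\rho\hat g;\xi)=\nabla\mathcal L(w;\xi)+\rho\nabla_w\|\nabla\mathcal L(w;\xi)\|+O(\rho^2).$$
Since $D\Phi\,\nabla F=0$,
$$\mathbb E_t[v_{t+1}-v_t]=-\eta\rho\,\nabla_\Gamma\mathbb E\|\nabla\mathcal L(v_t;\xi)\|+O(\eta\rho^2).$$

(b) All clients share the direction $u^t=\hat g(v_{t-1};\xi^{t-1})+O(\rho)$. The left side of Lemma 2(b) is then zero, so the formula of Lemma 3 holds with error $O(\tau^2)$. Also $n_t=n_{t-1}+O(h)$ and $v_t=v_{t-1}+O(\eta)$. Using $\mathbb E\hat g=0$ and (4),
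$$\mathbb E_{t-1}[v_{t+1}-v_t]=-\tfrac12\eta\rho^2D\Phi(v_{t-1})\,\mathbb E\nabla^3F(v_{t-1})[\hat g,\hat g]+o(\eta\rho^2).$$

In both cases, the remaining part of the increments is a sum of at most two martingale difference sequences of size $O(\eta)$. Their total variance tends to zero, and Grönwall's inequality concludes as in Appendix B.3. ∎

The computation in (b) also applies to independent uniform directions in $\mathbb R^d$. There $\mathbb E[uu^\top]=I/d$, which gives the coefficient $1/(2d)$ quoted after Theorem 1.
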